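# PRICE ADJUSTMENT AT A RATE INDEPENDENT OF THE INITIAL PRICES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

In the modified gradient method of Uzawa [9], the price of each factor moves in proportion to the excess demand for it. His stability theorem allows the rate of change to depend on the initial prices. We ask here when one rate will serve for all initial prices. For a strongly concave maximand and Lipschitz restrictions the answer is classical [1]. The analysis of dual subgradient methods in [6] assumes that the restrictions are bounded along the iteration. For smooth problems without such bounds, the guarantees known to us let the rate depend on the starting point; see [2] for the Arrow–Hurwicz method and [10] for gradient descent.

It will be shown that what matters is the *product* of the largest excess supply and the largest excess demand. We first bound the amount by which the dual function can rise during the iteration. We then consider differentiable concave programs with a strongly concave maximand and a strictly feasible point. Suppose that each restriction satisfies

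$$-C(1+|x|^{p})\le g_k(x)\le C(1+|x|^{r}),\qquad 0\le r\le 1\le p,$$

with exponents that may depend on $k$. If $p+r\le2$ for each restriction, one fixed rate gives convergence from all initial prices. This covers any mixture of Lipschitz restrictions with restrictions that are bounded above and have Lipschitz gradients. An approximate version will be proved without strong concavity.

Conversely, whenever $p+r>2$ we shall construct a smooth problem with two such restrictions for which no rate gives convergence from all initial prices. Both results hold for general growth functions. Finally, they will be applied to quadratic restrictions.

## 2. Concave Programming and Uniform Stability

Let $f$ and $g=(g_1,\dots,g_m)$ be defined on all of $\mathbb R^n$, and put $\varphi(x,u)=f(x)+u\cdot g(x)$.

PROBLEM. *Maximize $f(x)$ subject to $g(x)\ge0$.*

The assumptions of [9] are the following.

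(a) *$f,g_1,\dots,g_m$ are concave and continuously differentiable.*

(b) *$\gamma=\min_k g_k(x^0)>0$ for some vector $x^0$.*

(c) *$f$ is strictly concave.*

(d) *For each $u\ge0$, $\varphi(\cdot,u)$ attains its maximum, at a point denoted by $x(u)$.*

There is then a unique optimum $\bar x$, and its multipliers form a nonempty compact set $\bar U$. The method is

$$\text{(I)}\qquad u(t+1)=\max\{0,\;u(t)-\rho\, g(x(t))\},\qquad x(t)=x(u(t)),\qquad u(0)\ge0 .$$

Let $V(u)$ be the squared distance from $u$ to $\bar U$. The system (I) will be called *uniformly stable* if the following holds:

*For each $\varepsilon>0$ there is $\rho_0>0$ such that, for every $0<\rho\le\rho_0$ and every $u(0)\ge0$, we have $V(u(t))\le\varepsilon$ for all large $t$.*

The stability notion of [9] also asks that $V$ decrease until the neighborhood is reached. That requirement has to be given up. Take

$$f(x)=-x^2/2,\qquad g(x)=(1+x,\;1-x^2),\tag{1}$$

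so that $\bar U=\{0\}$. From $u(0)=(M,0)$ we get $u_2(1)=\rho(M^2-1)$. Whatever the rate, one step can therefore multiply $V$ by an arbitrarily large factor. Nevertheless (1) will turn out to be uniformly stable.

Instead of $V$ we use the normalized dual function

$$D(u)=\varphi(x(u),u)-f(x^0)+1 .$$

It is convex and lower semicontinuous on $u\ge0$, and $g(x(u))$ is a subgradient at $u$. Its minimum $\bar D$ is attained exactly on $\bar U$. Put

$$\omega(x)=f(x)-f(x^0)+f_x(x)\cdot(x^0-x)\ \ge0 .$$

At $x=x(u)$, concavity of $g$ and the equation $\varphi_x=0$ give $u\cdot(g(x)-g(x^0))\ge f_x(x)\cdot(x^0-x)$. Hence

$$D(u)\ge1+\omega(x(u))+\gamma\,(u_1+\dots+u_m).\tag{2}$$

## 3. An Estimate under One-Sided Bounds

In this section $D$ may be any finite convex function on $u\ge0$. Let

$$u(t+1)=\max\{0,\,u(t)-\rho g(t)\},$$

where $g(t)$ is a subgradient of $D$ at $u(t)$. Suppose that

$$-B_k\le g_k(t)\le A_k,\qquad 0<A_k\le B_k\qquad(0\le t\le T).\tag{3}$$

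Write $a_k=\rho A_k$, $b_k=\rho B_k$, and

$$\delta=\rho\sum_kA_kB_k,\qquad \Pi=[0,b_1]\times\dots\times[0,b_m].$$

In one step the $k$th price falls by at most $a_k$ and rises by at most $b_k$. Consequently, for $t<T$,

$$D(u(t+1))-D(u(t))\le g(t+1)\cdot(u(t+1)-u(t))\le\delta .\tag{4}$$

The usual estimates involve $\sum B_k^2$. The following lemma replaces it by $\sum A_kB_k$, much as the Bhatia–Davis inequality [3] does for a variance.

LEMMA. *Let $0\le s<t\le T$, $y=u(t)-u(s)$, and $v\ge0$. Then*

$$\rho\sum_{\tau=s}^{t-1}\big[D(u(\tau))-D(v)\big]\le 2(t-s)\rho\delta-y\cdot(u(s)-v)-\tfrac12\operatorname{dist}(y,\Pi)^2 .\tag{5}$$

PROOF. The left side is at most $\rho\sum_\tau g(\tau)\cdot(u(\tau)-v)$. We estimate each coordinate of this sum separately and omit the index $k$. Let $\Delta_\tau=u(\tau+1)-u(\tau)$. Then

$$\rho g(\tau)(u(\tau)-v)\le-\Delta_\tau(u(\tau)-v)+a^2/4 .$$

Indeed, $\Delta_\tau=-\rho g(\tau)$ unless the step is truncated at zero. In that case the discrepancy is $(\rho g-u)(u-v)\le(\rho g-u)u\le a^2/4$. Furthermore,

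$$-\sum_\tau\Delta_\tau(u(\tau)-v)=-y\,(u(s)-v)+\tfrac12\Big(\sum_\tau\Delta_\tau^2-y^2\Big).$$

Let $p$ be the total rise and $q$ the total fall, so that $y=p-q$ and $q\le(t-s)a$. Each single rise is at most $b'=\min\{b,p\}$. Therefore

$$\sum_\tau\Delta_\tau^2-y^2\le b'p+aq-y^2=(a+b')q+y(b'-y).$$

If $y\notin[0,b]$, the last term is at most $-\operatorname{dist}(y,[0,b])^2$. If $y\in[0,b]$, it is at most $bq$, because $b'-y\le q$. In both cases

$$\sum_\tau\Delta_\tau^2-y^2\le(t-s)\,a(a+2b)-\operatorname{dist}(y,[0,b])^2 .$$

Since $a^2/4+a(a+2b)/2\le2ab$ and $\sum_k a_kb_k=\rho\delta$, summation over the coordinates gives (5), q.e.d.

The lemma controls averages, and we also need to control each iterate. As in Shamir and Zhang [8], we take earlier iterates for $v$. Their bound for Lipschitz functions contains a factor $\log T$, which is needed in high dimension [4]. Koren and Segal [5] asked whether it can be removed in fixed dimension. We recall a recent announcement of an affirmative answer, for which we cannot supply a reference, and we claim no novelty for the case $A_k=B_k$. The point below is the dependence on the products $A_kB_k$, however unequal their factors may be.

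THEOREM 1. *Under (3),*

$$D(u(T))\le D(u(0))+2000\,m^4\rho\sum_kA_kB_k .$$

PROOF. Let $N=(m+1)(m+2)$ and $K=267m^2$, and define the levels

$$L_j=D(u(0))+j(K+3)\delta\qquad(j=0,\dots,N).$$

Since $N(K+3)\le2000m^4$, it suffices to derive a contradiction from $D(u(T))>L_N$.

Let $t_j$ be the last time in $[0,T]$ at which $D\le L_j$, and put $v_j=u(t_j)$. By (4), $D(v_j)>L_j-\delta$, so that $t_0<\dots<t_N<T$. For $t_j\le\tau\le T$ and $i<j$ we have

$$D(u(\tau))\ge D(v_j)\ge D(v_i)+(K+2)\delta .$$

For $j<l$ write

$$y_{jl}=v_l-v_j,\qquad r_{jl}=\sqrt{(t_l-t_j)\rho\delta},$$

and put $r_j=r_{jN}$, $r_N=0$. Applying (5) between $t_j$ and $t_l$, first with $v=v_j$ and then with $v=v_i$, we obtain

$$\operatorname{dist}(y_{jl},\Pi)\le2r_{jl},\tag{6}$$

$$y_{ij}\cdot y_{jl}\le-K\,r_{jl}^2\qquad(i<j<l).\tag{7}$$

Denote positive and negative parts by $y^+$ and $y^-$. By (6), $|y_{jl}^-|\le2r_{jl}$, and $y_{jl}^+$ exceeds $b=(b_1,\dots,b_m)$ by a vector of norm at most $2r_{jl}$. Also $y^-_{jl}\le(t_l-t_j)(a_1,\dots,a_m)$, so $b\cdot y_{jl}^-\le r_{jl}^2$. Thus, for any two pairs of indices,

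$$y_{pq}^+\cdot y_{jl}^-\le r_{jl}^2+4r_{pq}r_{jl}.\tag{8}$$

*Step 1. The numbers $r_j$ decrease geometrically.* For $1\le j<N$, (7) and (8) give

$$Kr_j^2\le-y_{j-1,j}\cdot y_{jN}\le r_{j-1}^2+r_j^2+8r_{j-1}r_j .$$

If $r_j>r_{j-1}/2$, the right side is less than $21r_j^2$, which is impossible. Hence

$$r_{j+1}\le r_j/2,\qquad r_{j,j+1}^2\ge\tfrac34r_j^2\qquad(0\le j<N).\tag{9}$$

*Step 2. Few increments are large.* Put $\Lambda=2\sqrt m+3$. Call an index $j<N$ *large* if the greatest component of $y_{j,j+1}$ exceeds $\Lambda r_j$.

Suppose that $i<j$ are both large, with their greatest components in the same coordinate $k$. Let $y=y_{j,j+1}$ and $y'=y_{ij}$. By (6) and (9),

$$y'_k\ge\Lambda r_i-2r_{i+1}\ge(\Lambda-1)r_i .$$

Moreover $y^+\cdot y'^-\le\sqrt m\,y_k\cdot2r_i$, and (8) gives $y'^+\cdot y^-\le5r_ir_j$. Since $y_k>5r_j$, it follows that

$$y\cdot y'\ge(\Lambda-1-2\sqrt m)\,y_kr_i-5r_ir_j=2y_kr_i-5r_ir_j>0,$$

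contrary to (7). So there are at most $m$ large indices.

*Step 3. The remaining increments require too many dimensions.* Since $N-m>(m+1)^2$, there are $m+2$ consecutive indices $e-m-2,\dots,e-1$, none of which is large. For each such $j$,

$$|y_{j,j+1}|\le(\sqrt m\,\Lambda+2)r_j\le7m\,r_j,$$

and hence $|y_{je}|\le14m\,r_j$ by (9). For two of these indices $i<j$, (7) and (9) yield

$$y_{ie}\cdot y_{je}=|y_{je}|^2+y_{ij}\cdot y_{je}\le\big(196m^2-\tfrac34K\big)r_j^2<0 .$$

But $\mathbb R^m$ contains at most $m+1$ vectors with pairwise negative inner products [7], q.e.d.

No attempt has been made to optimize the factor $2000m^4$. The product $\rho AB$ cannot be improved. For $m=1$ and $D(u)=\max\{A(u-1),B(1-u)\}$, one step from just below $1$ raises $D$ by nearly $\rho AB$.

## 4. Uniform Stability of the Modified Gradient Method

We return to the system (I). For $\ell\ge1$ let

$$A_k(\ell)=\sup_{\omega(x)\le\ell}g_k(x),\qquad B_k(\ell)=\sup_{\omega(x)\le\ell}|g_k(x)| .$$

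Since $\omega(x^0)=0$, we have $0<A_k(\ell)\le B_k(\ell)$. The growth condition is

(e) *There is a constant $C$ such that $\sum_kA_k(\ell)B_k(\ell)\le C\ell$ for all $\ell\ge1$.*

THEOREM 2. *Suppose that (a)–(e) hold, and let $0<\rho\le1/(4000m^4C)$. Then every solution of (I) satisfies*

$$D(u(t))\le2D(u(s))\qquad\text{for all }s\le t,\tag{10}$$

$$D(u(t))\le8\bar D\qquad\text{for all }t\ge128D(u(0))/(\gamma^2\rho),\tag{11}$$

$$\limsup_{t\to\infty}D(u(t))\le\bar D+8(2+2000m^4)\,C\bar D\rho .\tag{12}$$

*In particular, the system (I) is uniformly stable.*

PROOF. By (2), on any time interval where $D\le\ell$, the bounds (3) hold with $A_k(\ell)$ and $B_k(\ell)$. On such an interval $\delta\le\rho C\ell$.

Let $\ell$ be the maximum of $D(u(\tau))$ over $s\le\tau\le t$, attained at time $T$. Theorem 1, applied between $s$ and $T$, gives $\ell\le D(u(s))+\ell/2$. This is (10).

Now fix $s$, put $\ell=2D(u(s))$, and take $\bar u\in\bar U$. By (2) and (10), $\bar u$ and all $u(\tau)$ with $\tau\ge s$ are nonnegative vectors of norm at most $\ell/\gamma$. Hence (5) with $v=\bar u$ gives

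$$\min_{s\le\tau<s+h}D(u(\tau))\le\bar D+2\rho C\ell+\frac{2\ell^2}{\gamma^2\rho h}.$$

For $h=\lceil32\ell/(\gamma^2\rho)\rceil$, the right side is at most $\bar D+D(u(s))/4$. So if $D(u(s))\ge4\bar D$, the value of $D$ is halved within $64D(u(s))/(\gamma^2\rho)$ steps. Summing these times, we find that $D\le4\bar D$ at some time not later than $128D(u(0))/(\gamma^2\rho)$. Then (10) gives (11).

From that time on, $\delta\le8\rho C\bar D$. Letting $t\to\infty$ in (5), with $v=\bar u$, we get $\liminf D(u(t))\le\bar D+2\delta$. Theorem 1 then gives (12).

Finally, the sublevel sets of $D$ are compact by (2), and they decrease to $\bar U$ as the level decreases to $\bar D$. Since the right side of (12) does not depend on $u(0)$, uniform stability follows, q.e.d.

Exact convergence is obtained if (c) is strengthened to

(c′) *$f(x)+\mu|x|^2/2$ is concave for some $\mu>0$.*

Conditions (c) and (d) follow from (a) and (c′).

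THEOREM 3. *Suppose that (a), (b) and (c′) hold, and that for each $k$*

$$\max_{|x|\le R}g_k(x)\cdot\max_{|x|\le R}|g_k(x)|=O(R^2)\qquad(R\to\infty).\tag{13}$$

*Then there is $\rho_0>0$ such that, for every $0<\rho\le\rho_0$ and every $u(0)\ge0$, $x(t)$ converges to $\bar x$ and $u(t)$ converges to a point of $\bar U$.*

PROOF. By (c′), $\omega(x)\ge\mu|x-x^0|^2/2$, so (13) implies (e). Let $L>0$ be a Lipschitz constant of $g$ on the ball $|x-x^0|^2\le16\bar D/\mu$, and put

$$\rho_0=\min\{1/(4000m^4C),\ \mu/L^2\}.$$

By (2) and (11), this ball contains $\bar x$ and, from some time on, $x(t)$.

The rest is the classical argument [1, 9]. For $\bar u\in\bar U$, strong concavity gives

$$(u(t)-\bar u)\cdot\big(g(x(t))-g(\bar x)\big)\ge\mu|x(t)-\bar x|^2 .$$

Since $\bar u=\max\{0,\bar u-\rho g(\bar x)\}$ and truncation is nonexpansive, we have for large $t$

$$|u(t+1)-\bar u|^2\le|u(t)-\bar u|^2-\rho(2\mu-\rho L^2)\,|x(t)-\bar x|^2 .\tag{14}$$

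Hence $x(t)\to\bar x$. If $g_k(\bar x)>0$, then $u_k(t)=0$ for all large $t$. Any limit point $u^*$ of $u(t)$ therefore satisfies $u^*\cdot g(\bar x)=0$ and $\varphi_x(\bar x,u^*)=0$, so that $u^*\in\bar U$. Taking $\bar u=u^*$ in (14) shows that $u(t)\to u^*$, q.e.d.

## 5. Sharpness of the Growth Condition

Let $A,B:[0,\infty)\to[1,\infty)$ be nondecreasing. Suppose that, for $R\ge1$, $A(R)/R$ is nonincreasing and $B(R)/R$ is nondecreasing. Examples are $\max\{1,R\}^r$ and $\max\{1,R\}^p$ with $0\le r\le1\le p$. Consider restrictions satisfying, for some constant $C'$,

$$-C'B(|x|)\le g_k(x)\le C'A(|x|).\tag{15}$$

If $A(R)B(R)=O(R^2)$, then (13) holds. We now show that no weaker condition on $A$ and $B$ will do.

THEOREM 4. *Suppose that $\limsup_{R\to\infty}A(R)B(R)/R^2=\infty$, and let $f(x)=-|x|^2/2$ on $\mathbb R^4$. There are $C^\infty$ concave functions $g_1,g_2$ satisfying (15) and $g(0)>0$ with the following property. For every $\rho>0$ and every $H$, the system (I) has a solution with $|u(t)|\ge H$ for all $t$.*

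Here $\bar U=\{0\}$, so these solutions stay arbitrarily far from $\bar U$. In the example, the two prices fall at equal speed until one of them reaches zero. The demand for the free factor then throws its price far above the other, and the roles are exchanged.

PROOF. *Step 1. A piecewise linear problem.* Write $x=(y_1,z_1,y_2,z_2)$ and set

$$g_k(x)=1+\pi(y_1,z_1)+\pi(y_2,z_2)-c(y_k,z_k),$$

where

$$\pi(y,z)=\sum_{j\ge1}\sigma_j\big[\min\{z,8R_j\}+\min\{\lambda_{j-1}y,8R_j\}\big],$$

$$c(y,z)=\sum_{j\ge1}\kappa_j\,(z-\lambda_jy-7R_j)^+ .$$

Put $\lambda_0=1$. At stage $j$ we choose first a small $\varepsilon_j\in(0,2^{-j}]$, then a large $R_j\ge1$, and then a small $\lambda_j>0$. We define

$$\sigma_j=\varepsilon_jA(R_j)/R_j,\qquad \bar\kappa_j=\varepsilon_jB(R_j)/R_j,\qquad S_j=\sum_{i\ge j}\sigma_i .$$

The numbers $\kappa_j\in[\bar\kappa_j/2,\bar\kappa_j]$ will be fixed later.

We have $\sigma_j\le\varepsilon_jA(1)$ whatever $R_j$ may be. By hypothesis, $R_j$ and $\sigma_j\bar\kappa_j$ can be made as large as we please after $\varepsilon_j$ has been fixed. We can therefore arrange that, for all $j$,

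$$R_{j+1}\ge2R_j,\qquad\lambda_j\le\lambda_{j-1}/16,\qquad S_1\le1,\qquad S_{j+1}\le\sigma_j,\tag{16}$$

$$\sigma_j\bar\kappa_j\lambda_{j-1}^2\ge128j,\qquad(S_{j+1}+\lambda_j)\,j\bar\kappa_j\le1,\tag{17}$$

$$\bar\kappa_jR_j\ge40\Big(1+50\sum_{i\le j}\sigma_iR_i\Big).\tag{18}$$

The functions $g_k$ are concave, and $g_k(0)=1$. For $|x|\ge1$, the $j$th term of $\pi$ is at most $16\varepsilon_jA(|x|)$. The $j$th term of $c$ vanishes for $|x|\le R_j$, and otherwise is at most $2\bar\kappa_j|x|\le2\varepsilon_jB(|x|)$. Also $\pi\ge-2|x|$. Thus (15) holds.

*Step 2. The maximizers at scale $j$.* Fix $j$, and write

$$R=R_j,\qquad Y=8R/\lambda_{j-1},\qquad z^\circ=7R+\lambda_jY,\qquad h=8R-z^\circ\in[R/2,R].$$

Consider the points $P^\circ=(Y,z^\circ)$ and $P^*=(Y,8R)$. By (16), at both points the argument of each minimum or positive part with index $i\ne j$ is at distance at least $3$ from its corner. Near these points,

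$$\pi=\text{const}+\sigma_j\big[\min\{z,8R\}+\min\{\lambda_{j-1}y,8R\}\big]+S_{j+1}z+S'y,$$

$$c=\kappa_j(z-\lambda_jy-7R)^+,$$

where $0\le S'\le\lambda_jS_{j+1}$. In particular $c(P^\circ)=0$. Put

$$q=1+2\pi(P^\circ),\qquad\theta=\pi(P^*)-\pi(P^\circ)=S_jh,\qquad c^*=c(P^*)=\kappa_jh .$$

Then

$$14\theta\le q\le1+50\sum_{i\le j}\sigma_iR_i .$$

By (18), as $\kappa_j$ varies in its range, $c^*$ covers an interval of length at least $10q$, on which $c^*\ge10q$. Neither $q$ nor $\theta$ depends on any $\kappa_i$. We fix $\kappa_j$ so that

$$c^*=2\theta+(2T+\tfrac32)q\tag{19}$$

for a positive integer $T$.

Let $1/j\le\rho\le j$, and suppose that $U=u_1+u_2$ satisfies

$$\rho c^*/4\le U\le2\rho c^* .\tag{20}$$

Then $\bar\kappa_jR/(16j)\le U\le2j\bar\kappa_jR$, and (17) gives

$$U\sigma_j\lambda_{j-1}\ge Y\ge8R,\qquad U(S_{j+1}+\lambda_j)\le2R .\tag{21}$$

The $k$th block of $x(u)$ maximizes $-(y^2+z^2)/2+U\pi-u_kc$. We claim that

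$$(y_k,z_k)=P^*\ \text{ if }u_k=0,\qquad(y_k,z_k)=P^\circ\ \text{ if }u_k\ge\rho q/4 .\tag{22}$$

For $u_k=0$, the optimality conditions at $P^*$ are

$$US_{j+1}\le8R\le US_j,\qquad US'\le Y\le US'+U\sigma_j\lambda_{j-1}.$$

They follow from (21). At $P^\circ$, with $\nu=US_j-z^\circ$, the conditions are

$$0\le\nu\le u_k\kappa_j,\qquad US'\le Y-\nu\lambda_j\le US'+U\sigma_j\lambda_{j-1}.$$

Here $\nu\ge0$ by (21), and

$$\nu\le2\rho c^*S_j=2\rho\kappa_j\theta\le\rho\kappa_jq/7\le u_k\kappa_j .$$

The last two inequalities follow from (21) and $US'+\nu\lambda_j\le2U\lambda_j\le4R$. This proves (22).

Consequently, under (20),

$$g(x(u))=\begin{cases}(q,\;q)&\text{if }u_1,u_2\ge\rho q/4,\\ (q+\theta,\;q+\theta-c^*)&\text{if }u_1\ge\rho q/4,\ u_2=0,\end{cases}\tag{23}$$

and symmetrically if $u_1=0$.

*Step 3. Smoothing.* Write $\min\{t,w\}=w-(w-t)^+$. In the terms with index $j$, replace $t^+$ by a $C^\infty$ convex function equal to $t^+$ for $|t|\ge\eta_j$, where $0<\eta_j\le1$. The new functions $g_k$ are $C^\infty$ and concave. They still satisfy (15) and $g_k(0)=1$.

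Suppose first that only the terms with index $j$ are smoothed. The prices satisfying (20) for some $\rho\in[1/j,j]$ form a bounded set. For these prices the Lagrangian changes by $O(\eta_j)$, uniformly in $x$. By strong concavity its maximizer moves by $O(\sqrt{\eta_j})$.

Smoothing the other terms changes nothing in a fixed neighborhood of $P^\circ$ and $P^*$. For small $\eta_j$ it therefore leaves this maximizer unchanged, a local maximum of a concave function being global. So $\eta_j$ can be chosen such that, for the smooth problem and all $\rho\in[1/j,j]$, (23) holds with an error of at most $q/(8(T+1))$ in each component.

*Step 4. A solution that does not return.* Let $\rho\in[1/j,j]$, and put

$$M=\rho\big(\theta+(T+\tfrac12)q\big)=\rho\,(c^*/2-q/4).$$

If (23) were exact, then by (19) the solution starting at $(M,0)$ would be

$$u(1+i)=\big(\rho q(T-i-\tfrac12),\ M+\rho q(T-i)\big)\qquad(i=0,\dots,T-1),$$

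followed by $u(T+1)=(0,M)$.

Now start the smooth system at $(M',0)$, where $|M'-M|\le\rho q/8$. By induction on $i$, its first component differs from the displayed value by at most $\rho q/4$, and its second by at most $\rho q/8$. Indeed, these bounds keep both prices at least $\rho q/4$, and they preserve (20) because $c^*\ge10q$.

In the last step, the first component before truncation is at most $-\rho q/4$. Hence $u(T+1)=(0,M'')$ with $|M''-M|\le\rho q/8$. By symmetry the process repeats indefinitely.

Along this solution (20) always holds, so (21) gives $|u(t)|\ge U/2\ge4R_j$. Given $\rho$ and $H$, it remains to take $j$ so large that $1/j\le\rho\le j$ and $4R_j\ge H$, q.e.d.

Theorems 3 and 4 together show that all problems satisfying (a), (b), (c′) and (15) are uniformly stable *if and only if* $A(R)B(R)=O(R^2)$.

This concerns growth classes, and (13) is not necessary for an individual problem. For example, suppose that every $g_k$ tends to $-\infty$ at infinity. One of $f,g_1,\dots,g_m$ must be at least as large at $x(u)$ as at $x^0$. Thus $x(u)$ is bounded, and (14) applies from the start.

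## 6. Quadratic Restrictions

Assume (a), (b) and (c′). Condition (13) holds for a Lipschitz restriction. It also holds for a restriction that is bounded above and has a Lipschitz gradient. Theorem 3 therefore applies to any program whose restrictions are linear or of the form

$$|C_kx-e_k|^2\le d_k ,$$

and in particular to (1). The dual gradient need not be Lipschitz in this class, since in (1) we have $g_2(x(M,0))=1-M^2$.

The remaining concave quadratic functions are those that are neither linear nor bounded above. For these, the prices may tend to infinity. Let $f=-(y_1^2+y_2^2+z^2)/2$ and

$$g_1=1+z+y_1-y_2^2,\qquad g_2=1+z+y_2-y_1^2 .$$

Then $x(u)$ is given by

$$z=u_1+u_2,\qquad y_1=\frac{u_1}{1+2u_2},\qquad y_2=\frac{u_2}{1+2u_1}.$$

Fix $0<\rho\le1/4$ and start at $(M,0)$. As $M\to\infty$,

$$u_1(1)\sim(1-2\rho)M,\qquad u_2(1)\sim\rho M^2 .$$

At $x(1)$ we have $z\sim\rho M^2$, $y_1\to0$, and $0\le y_2\le(\rho+o(1))M$. Hence $g_1\ge(\rho-\rho^2+o(1))M^2$ and $g_2\sim\rho M^2$. For large $M$ it follows that

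$$u(2)=(0,M'),\qquad M'\sim\rho(1-\rho)M^2 .$$

By symmetry, $|u(t)|\to\infty$ whenever $M$ is large enough.

The difficulty can be removed by restating the restrictions. Let $\chi$ be a continuously differentiable, nondecreasing, concave function that is bounded above and satisfies $\chi(t)=t$ for $t\le1$. Replacing $g_k$ by $\chi(g_k)$ preserves (a), (b) and the feasible set, though it changes the maximization that defines $x(u)$. If $|g_k(x)|=O(|x|^2)$ at infinity, the new restriction satisfies (13). After this restatement, every program satisfying (a), (b) and (c′) with restrictions of at most quadratic growth is solved by (I) at one fixed rate from all initial prices.

## References

[1] G. Allaire, *Numerical Analysis and Optimization*, Oxford University Press, 2007, Chapter 10.

[2] M. Bin, I. Notarnicola and T. Parisini, Semiglobal exponential stability of the discrete-time Arrow–Hurwicz–Uzawa primal-dual algorithm for constrained optimization, *Mathematical Programming* 208 (2024).

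[3] R. Bhatia and C. Davis, A better bound on the variance, *American Mathematical Monthly* 107 (2000).

[4] N. J. A. Harvey, C. Liaw, Y. Plan and S. Randhawa, Tight analyses for non-smooth stochastic gradient descent, *COLT*, 2019.

[5] T. Koren and S. Segal, Open problem: Tight convergence of SGD in constant dimension, *COLT*, 2020.

[6] A. Nedić and A. Ozdaglar, Approximate primal solutions and rate analysis for dual subgradient methods, *SIAM Journal on Optimization* 19 (2009).

[7] R. A. Rankin, The closest packing of spherical caps in $n$ dimensions, *Proceedings of the Glasgow Mathematical Association* 2 (1955).

[8] O. Shamir and T. Zhang, Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes, *ICML*, 2013.

[9] H. Uzawa, Iterative methods for concave programming, Chapter 10 of K. J. Arrow, L. Hurwicz and H. Uzawa, *Studies in Linear and Non-Linear Programming*, Stanford University Press, 1958.

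[10] J. Zhang, T. He, S. Sra and A. Jadbabaie, Why gradient clipping accelerates training: A theoretical justification for adaptivity, *ICLR*, 2020.
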